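# A Simpler Nearly Linear Time Clustering Algorithm for Generalized Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cole, Hariharan, Lewenstein and Porat showed that the Generalized Steiner Tree problem on an undirected graph with $n$ vertices, $m$ edges of non-negative length and $l$ terminals can be approximated within a factor $(2-\frac2l)(1+\frac1{n^k})$ in $O(k(n+m)\log^2 n)$ time and linear space. We give a short proof of this theorem that uses no edge splitting and no precision parameter. The proof yields the factor $2-\frac2l$ in $O((n+m)\log n)$ time and linear space, with arithmetic counted at unit cost.

## 1 Introduction

The clustering procedure of Goemans and Williamson [7], which grew out of the work of Agrawal, Klein and Ravi [1], approximates the Generalized Steiner Tree (or Steiner Forest) problem within a factor $2-\frac2l$. It maintains a partition of the vertices into clusters. Clusters that still need an outside connection are *active*, and they grow at unit rate. When the growth at the two ends of an edge adds up to its length, the edge is *tight*. It is then bought, and its two clusters merge. Unnecessary edges are removed at the end.

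The expensive part is noticing when an edge becomes tight. A vertex can stop and resume growing $\Theta(n)$ times, and each such change alters the forecast for all its edges. The implementation in [7] takes $O(n^2\log n)$ time. Klein [9] obtained $O(n\sqrt m\log n)$, Gabow, Goemans and Williamson [5] obtained $O(n(n+\sqrt{m\log\log n}))$, and Gabow and Pettie [6] obtained $O(n^2)$.

Cole, Hariharan, Lewenstein and Porat [3] reached nearly linear time by splitting edges dynamically. An edge is cut into ever smaller pieces until the uncertain piece is a $1/n^k$ fraction of the whole, and the resulting error enters the approximation factor. The simplest version of this method that we know is due to Hegde, Indyk and Schmidt [8], who designed it for the Prize Collecting Steiner Tree problem. They keep two pieces per edge and repeatedly move the point between them, taking $O(dm\log n)$ time on $d$-bit inputs. Both methods search for the moment at which an edge becomes tight, and both need a limit on precision to bound the length of the search.

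**Our Contribution.** We show that for Generalized Steiner Trees this search is unnecessary. It is enough to test each edge at most eight times, even though the tests may miss the moment of tightness by a wide margin. This gives the factor $2-\frac2l$ in $O((n+m)\log n)$ time and linear space, for arbitrary non-negative lengths and unit cost arithmetic. The main theorem of [3] (Theorem 3 there) follows for every $k\ge1$.

The graph is never modified, so there are no edge pieces, splitting rules or invariants about them, and there is no error term. Two short lemmas replace all of this. We also give the activity test and the pruning step, whose implementations are omitted in [3].

Our forest may differ from the Goemans-Williamson forest, and we compare its cost with the optimum rather than with a linear relaxation. We make no claim about the other problems treated in the appendix of [3].

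**Late Purchases.** The classical lower bound lets each active cluster pay for one optimal edge leaving it, and so requires that no edge be overpaid. But a cluster with two such edges can pay half to each. If we count only the optimal edges that are still needed, then a cluster with just one of them must keep growing for as long as that edge is needed. Hence only the current, uninterrupted spell of growth at an endpoint has to be counted in full. Earlier growth can be counted at half its value. The savings cover short spells, while long spells are easy to forecast exactly.

Several ingredients come from earlier work. The upper bound in Section 3 is that of [7]. Cluster heaps with offsets, events at fractions of an edge, and a slight overpayment of edges all appear in [3]. Ahmadi, Gholami, Hajiaghayi, Jabbarzade and Mahdavi distinguish clusters crossed by one optimal edge from those crossed by several, and rank demands by the time they are satisfied, in order to improve approximation factors (see [2, Section 2.1]). Könemann, Leonardi, Schäfer and van Zwam [10] showed, for a different growth process, that total growth can be a lower bound without being a feasible solution of the usual dual. As far as we know, the purchase rule below and the relaxed edge inequality of Lemma 1 are new.

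**Roadmap.** Section 2 defines the problem. Section 3 describes clustering and bounds the cost of its output. Section 4 gives our purchase rule, its implementation and the lower bound.

## 2 Preliminaries

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, $m$ edges and lengths $c_e\ge0$. Arithmetic operations and comparisons take unit time. A remark after Theorem 3 shows how to keep the numbers short when the lengths are integers.

**The Generalized Steiner Tree Problem.** Each of $l\ge2$ vertices, the terminals, is given one colour. We seek a forest of least total length in which any two vertices of the same colour are connected. We assume that such a forest exists, and write $\mathrm{OPT}$ for its cost.

**Definition.** List the vertices of each colour in any order, and call each consecutive pair a *demand*. A vertex is in at most two demands, and a forest is feasible exactly when it connects every demand. An edge or a demand *crosses* a set $S\subseteq V$ if exactly one of its two vertices is in $S$. The set $S$ is *active* if some demand crosses it.

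The only outside result we use is the Fibonacci heap [4]. It stores $N$ items in $O(N)$ space, and they can be listed in $O(N)$ time. Insertion and finding the minimum take $O(1)$ amortized time, and deletion takes $O(\log N)$ amortized time.

## 3 The Goemans-Williamson Clustering Technique

We describe the technique without yet fixing when edges are bought.

**Step A.** Time $t$ runs continuously from $0$. We maintain a forest $F$, initially empty, whose components are the *clusters*. Let $S_u$ be the cluster containing $u$. We call $u$ active when $S_u$ is active, and let $d_u(t)$ be the total time for which $u$ has been active up to time $t$. An edge $e=uv$ may be *bought*, that is, added to $F$, only when

$$S_u\ne S_v\quad\text{and}\quad d_u+d_v\ge c_e. \tag{1}$$

Purchases at the same instant are made one at a time, and "the clusters at time $t$" are those present after all purchases at $t$. The step ends at the first time $T$ at which no cluster is active. Then $F$ connects every demand.

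**Step B.** Output the union $F'$ of the paths in $F$ that join the demands. This forest is feasible.

### 3.1 Analysis

**Definition.** Let $N(t)$ be the number of active clusters at time $t$. The *total growth* is $L=\int_0^T N(t)\,dt$.

**Claim 1.** *The cost of $F'$ is at most $(2-\frac2l)L$.*

**Proof.** Let $\deg(S)$ be the number of edges of $F'$ crossing $S$. Until an edge $uv$ of $F'$ is bought, it crosses exactly the two clusters $S_u$ and $S_v$. Afterwards it crosses none. Summing (1) over $F'$ therefore gives

$$\mathrm{cost}(F')\le\int_0^T\sum_{S\text{ active cluster at }t}\deg(S)\,dt.$$

Fix $t<T$. Each cluster spans a subtree of $F$, so the edges of $F'$ between clusters form a forest on the clusters. A cluster of degree $1$ is active, because a demand path through its one edge crosses it exactly once. Suppose $j$ inactive clusters have positive degree. Each of them has degree at least $2$, and the forest has at most $N(t)+j-1$ edges. So the degrees of the active clusters sum to at most $2N(t)-2$. This is at most $(2-\frac2l)N(t)$, since $N(t)\le l$. $\square$

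The classical algorithm buys an edge as soon as (1) holds. This maintains the *edge inequality* $d_u+d_v\le c_e$ for edges between clusters, from which $L\le\mathrm{OPT}$ follows. We will derive $L\le\mathrm{OPT}$ from a weaker inequality.

## 4 Our Algorithm

### 4.1 The Main Ideas

The *marks* of an edge $e$ are the four numbers $\frac14c_e,\ \frac12c_e,\ \frac34c_e,\ c_e$. An endpoint $u$ *reaches* the mark $\mu$ at the first time when $d_u=\mu$. At that moment we make a single forecast for the edge, on the assumption that $u$ will never stop growing.

**The Purchase Rule.** For each edge $e$, each endpoint $u$ of $e$ and each mark $\mu$ of $e$, run the following *probe*. Here $v$ is the other endpoint.

1. Wait until $d_u\ge\mu$. Let $s$ be the time at which this happens.
2. Wait until $\mu+(t-s)+d_v\ge c_e$.
3. Buy $e$ if (1) holds. In either case, stop.

A wait whose condition already holds takes no time. Simultaneous steps are executed in any order. A probe whose forecast turns out to be wrong is neither corrected nor restarted.

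If $u$ reaches the mark $c_e$, the corresponding probe goes straight to its test, and $u$ and $v$ lie in one cluster from then on. Every active cluster is crossed by some edge, so it takes part in a merge within finite time. Hence Step A ends.

### 4.2 Data Structures Required

Each wait depends on the growth of only one vertex. It is an *alarm* at some vertex $w$, due when

$$d_w+\lambda t\ge\theta,$$

where $\lambda\in\{0,1\}$ and $\theta$ are fixed when the wait begins. The $8m$ probes set at most $16m$ alarms in all. At any time, at most $8\deg_G(w)$ alarms are pending at $w$.

**(a) Clusters.** A cluster $S$ stores its vertices, its *weight* $\sum_{w\in S}(1+\deg_G(w))$, and the number of demands crossing it. The last number tells whether $S$ is active. The cluster also stores a *clock* $g_S(t)$, a linear function with slope $1$ if $S$ is active and slope $0$ otherwise. Each vertex $w$ stores the name of its cluster $S$ and an offset $o_w$ such that $d_w=g_S+o_w$. Clocks and offsets start at $0$.

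**(b) Alarm heaps.** For $\lambda=0,1$, a heap $H_\lambda(S)$ holds the pending alarms of type $\lambda$ at vertices $w\in S$, with keys $\theta-o_w$. An alarm is due when $g_S(t)+\lambda t$ is at least its key, so the alarm with the least key is due first.

**(c) The schedule.** One more heap has an entry for each non-empty $H_\lambda(S)$. Its key is the earliest time, from the present on, at which the first alarm of $H_\lambda(S)$ is due under the current clock. This time, possibly $\infty$, is computed in $O(1)$ operations.

### 4.3 The Algorithm Details

We begin with singleton clusters and with the first alarm of every probe set. We keep a count of the active clusters, and perform the following round while it is positive.

**Serving an Alarm.** Advance $t$ to the least key in the schedule, and delete the corresponding alarm from its heap. Continue its probe: either set the second alarm, or test (1) and merge the two clusters if the test succeeds. Then recompute the $O(1)$ schedule entries whose heaps or clocks have changed.

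**Merging Clusters.** Let the clusters be $S$ and $S'$, where $S'$ has no greater weight than $S$. Scan $S'$ to count the demands between the two. The number of demands crossing the union is the sum of the two stored numbers minus twice this count.

The union keeps the name of $S$. Its clock continues from the current value of $g_S$, with the appropriate slope. Move each $w\in S'$ to $S$, resetting $o_w$ so that $d_w$ is unchanged. Insert the alarms of $S'$ into the heaps of $S$ with their new keys, and discard the heaps of $S'$. The amortized time is proportional to the weight of $S'$.

**Pruning.** Root each tree of $F$. The edge from $w$ to its parent belongs to $F'$ exactly when the vertex set of the subtree of $w$ is active. To find these edges, start again from singletons, without alarms. Visit the non-root vertices in postorder, merging the cluster of each with that of its parent. Just before this merge, the cluster of $w$ is exactly its subtree, so we can read off whether to keep the edge.

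### 4.4 Analysis

The first lemma is the relaxed edge inequality. The second shows that it is enough.

**Lemma 1** *Let $e=uv$ have length $c$, let $\tau\le T$, and suppose $S_u\ne S_v$ at all times before $\tau$. If $u$ is active throughout $[\tau-x,\tau)$ and $v$ is active throughout $[\tau-y,\tau)$, where $0\le x,y\le\tau$, then*

$$d_u(\tau)+d_v(\tau)+x+y\le2c.$$

**Proof.** Write $D=d_u+d_v$. If either endpoint reaches a mark at a time $s<\tau$, then $D(s)<c$, since otherwise that probe would buy $e$ at time $s$. In particular, neither endpoint reaches the mark $c$ before $\tau$.

Let $s_u$ be the last time before $\tau$ at which $u$ reaches a mark of $e$, or $0$ if there is none. Define $s_v$ likewise. Since the next mark is not reached before $\tau$,

$$d_u(\tau)-d_u(s_u)\le c/4\quad\text{and}\quad d_v(\tau)-d_v(s_v)\le c/4. \tag{2}$$

Hence $D(\tau)\le D(\max\{s_u,s_v\})+c/2\le 3c/2$. This proves the lemma when $x,y\le c/4$.

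Otherwise we may assume $x>c/4$. Then (2) forces $s_u>\tau-x\ge 0$. So $u$ reached a mark $\mu$ at time $s_u$ and stayed active until $\tau$. The forecast of that probe is exact: $\mu+(t-s_u)=d_u(t)$ for $s_u\le t\le\tau$. If $D$ reached $c$ before $\tau$, this probe would buy $e$ at that moment. Therefore $D(\tau)\le c$, and $x+y\le D(\tau)$ completes the proof. $\square$

**Lemma 2** $L\le\mathrm{OPT}$.

**Proof.** Fix an optimal forest $F^*$. In this proof, the path of a demand means its path in $F^*$. At a given time, call a demand *open* if its vertices are in different clusters. Call an edge of $F^*$ *live* if its endpoints are in different clusters and it lies on the path of an open demand. Every active cluster is crossed by an open demand, and hence by a live edge.

Let each active cluster pay every live edge crossing it at rate $1$. If there is only one such edge, the cluster also pays that edge a *surcharge* at rate $1$. Every active cluster then pays at rate at least $2$, so the payments total at least $2L$. It suffices to show that each edge $e$ of $F^*$ receives at most $2c_e$.

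Suppose $e=uv$ is live at some time. Among the demands whose paths use $e$, let $\{a,b\}$ be one that stays open longest. Name its vertices so that its path runs $a,\dots,u,v,\dots,b$. Since clusters only merge, $e$ is live exactly during an interval $[0,\tau)$ with $\tau\le T$. Throughout this interval, $S_u\ne S_v$ and $\{a,b\}$ is open. Apart from surcharges, $e$ receives $d_u(\tau)+d_v(\tau)$.

Let $\tau-x$ be the first time at which the cluster of $u$ pays $e$ a surcharge, with $x=0$ if it never does. At the time of such a payment, no edge of the path from $a$ to $u$ crosses $S_u$, because it would be a second live edge crossing $S_u$. So $a\in S_u$ from then on. As $\{a,b\}$ is open until $\tau$, the vertex $u$ is active throughout $[\tau-x,\tau)$.

Define $y$ in the same way for $v$. The same argument, with $b$ in place of $a$, shows that $v$ is active throughout $[\tau-y,\tau)$. The surcharges to $e$ total at most $x+y$, so by Lemma 1 the edge receives at most $2c_e$. $\square$

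**Theorem 3** *For every feasible instance with non-negative edge lengths and $l\ge2$ coloured vertices, the above deterministic algorithm finds a Generalized Steiner Tree of cost at most $(2-\frac2l)\,\mathrm{OPT}$. With unit cost arithmetic, it takes $O((n+m)\log n)$ time and $O(n+m)$ space.*

**Proof.** Claim 1 and Lemma 2 give the approximation factor.

Initialization takes $O(n+m)$ time. There are at most $16m$ rounds, and each takes $O(\log n)$ amortized time apart from merging. Moving a vertex $w$ costs $O(1+\deg_G(w))$ and at least doubles the weight of its cluster, which never exceeds $n+2m$. So the merges of Step A take $O((n+m)\log n)$ time in all, as do those used for pruning. We store $O(1)$ numbers for each vertex, cluster and probe. $\square$

In particular, the algorithm meets the time, space and approximation bounds of [3, Theorem 3] for every $k\ge1$.

**Remark.** For integer lengths of at most $W$, the same guarantees can be obtained using only integers of $O(\log(n+W))$ bits. Multiply all lengths by $4n^2$, and round all due times up to integers. Merges then occur at integer times, and so marks are reached at integer times. Only the second wait of a probe can be delayed.

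For integer $\tau$, the proof of Lemma 1 changes only in its last case. There $D(\tau-1)<c$ gives $D(\tau)\le c+1$, so the bound becomes $2c+2$. The proof of Lemma 2 then gives $L\le\mathrm{OPT}+n$ for the scaled lengths. By Claim 1,

$$l\cdot\mathrm{cost}(F')-(2l-2)\,\mathrm{OPT}\le(2l-2)n<4n^2.$$

The left side is a multiple of $4n^2$, so it is at most $0$, and the factor is still $2-\frac2l$. Finally, $T\le L$, so all times, offsets and finite keys are polynomially bounded in $n$ and $W$.
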